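# Bounding the Distance Traveled by Minimum-Mean Cycle Canceling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum-mean cycle canceling is greedy: every iteration obtains the largest possible decrease in cost per unit of flow moved. We ask how much flow it moves altogether, compared with the $\ell_1$ distance $D$ from the starting circulation to a nearest optimal one. On a network of $n$ vertices with integer costs of magnitude at most $C$, it moves at most $2\sqrt{nC}\,D$. This is tight up to a constant factor for $C\le n/\ln^5 n$, and the exponent $1/2$ cannot be lowered even when $C$ is exponential in $n$. In particular, the algorithm can start at constant distance from an optimum and build up flows of size $2^{\Omega(n)}$. A variant that earns a partial refund for undoing its own moves avoids this behavior. It is strongly polynomial, it stays within $2D$ of its start for arbitrary real costs, and it moves $O(D\log(nC))$ for integer costs.

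**Key Words and Phrases:** Cycle canceling, greedy algorithm, minimum-cost flow, path length, steepest descent, warm start

## 1. Introduction

Klein's algorithm [10] finds a minimum-cost circulation by pushing flow around negative residual cycles until none is left. Goldberg and Tarjan [7] proved that it becomes strongly polynomial if each cycle is chosen to have minimum mean cost. They also gave this rule an economic reading. If sending a unit of flow over an arc is a transaction that takes one unit of time, the rule always picks the trade with the highest profit per unit of time.

That reading invites a question. *Does the greedy trader finish quickly?* Pushing $\delta$ units around a cycle of $l$ arcs takes time $\delta l$. We call the sum of these quantities the *travel* $L$ of an execution. It is the $\ell_1$ length of the path that the algorithm traces in the space of circulations. A trader with foresight would need only $D$, the distance from the start to a nearest optimum. The ratio $L/D$ matters whenever changing a flow is expensive, as when a plan already in operation is reoptimized.

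Earlier analyses count iterations. Radzik and Goldberg [13] determined the worst-case number to be $\Theta(nm\min\{\log(nC),m\})$ for $m$ arcs, and Cornelissen and Manthey [2] gave smoothed bounds. The rule is steepest descent in the $\ell_1$ norm, and iteration bounds for its extension to linear programs appear in [4, 6]. We know of no previous study of its travel. For integer costs the immediate bound is $L\le nC\cdot D$.

There are reasons to hope for a much smaller ratio. For L-convex and M-convex functions, suitable steepest-descent algorithms follow a shortest path to a minimizer [11, 14]. Euclidean gradient flow on a convex function never moves away from a minimizer, and its length is studied in [8]. Flow algorithms whose work is bounded in terms of the initial distance are given in [3].

We prove three results.

1. For integer costs, every execution has $L\le(2\sqrt{nC}-1)D$. For real costs, $L\le 2^{O(m\log n)}D$.

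2. The first bound is tight up to a constant factor for $C\le n/\ln^5n$. For every $\eta>0$ there is an $\alpha>0$ such that the ratio reaches $(nC)^{1/2-\eta}$ for all large $n$ and all $C\le 2^{\alpha n}$. The examples are sparse and do not depend on how ties are broken. In them the circulation itself gets this far from its start.

3. Suppose that undoing an earlier move earns back half a unit of time, and that a step also ends when an arc returns to its initial flow. The greedy rule is then still strongly polynomial. It never leaves the ball of radius $2D$ about its start, and its travel is $O(D\min\{\log(nC),m\log n\})$. The first term of the minimum requires integer costs.

With all capacities in hand one can compute an optimum by much faster methods [1, 17] and walk straight to it. Our subject is greedy rules, which choose a cycle without looking at the sizes of the capacities.

Several ideas are borrowed. The upper bound rests on the observation that the distance to an optimum grows no faster than the travel. This is familiar from the analysis of boosting [12]. The contrast between path length and displacement is the contrast between forward stagewise regression and the lasso [9], and backward steps are used in [19] to make the former imitate the latter. Minimum-ratio cycles with nonuniform arc weights were used by Wallacher and Zimmermann [16]. Our iteration count for the refund rule adapts the argument of [7].

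Section 2 gives the framework. Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 treats the refund rule. Section 6 contains some remarks.

## 2. Circulations, Distance, and Travel

We use the framework of [7]. The network has $n$ vertices and $m$ arcs, and it contains the reverse $\bar a$ of each arc $a$. Each arc has a capacity $u(a)$ and a cost $c(a)=-c(\bar a)$. A *circulation* $f$ satisfies $f(a)=-f(\bar a)$, $f(a)\le u(a)$, and conservation at every vertex. Its cost is $cost(f)=\frac12\sum_a c(a)f(a)$. An arc is *residual* if $f(a)<u(a)$. To *cancel* a residual cycle is to push flow around it until an arc is no longer residual.

Let $\|g\|=\frac12\sum_a|g(a)|$. An execution starts from a circulation $f_0$. We write $f^*$ for an optimal circulation nearest to $f_0$, and we put
$$D=\|f^*-f_0\|,\qquad gap(f)=cost(f)-cost(f^*).$$
Pushing $\delta$ units around $\Gamma$ adds $\delta|\Gamma|$ to the travel. A complete execution has $L\ge D$. Whenever $C$ appears, the costs are integers of magnitude at most $C$, and $C\ge1$. In this case $gap(f_0)\le CD$.

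For a price function $p$, the reduced cost of $a=(v,w)$ is $c_p(a)=c(a)+p(v)-p(w)$. A circulation is *$\epsilon$-optimal with respect to $p$* if $c_p(a)\ge-\epsilon$ on all residual arcs. The least $\epsilon\ge 0$ for which such a $p$ exists is $\epsilon(f)$. The *$\epsilon$-length* of a walk is its cost plus $\epsilon$ times its number of arcs. We often use the fact that arc lengths with no negative cycle can be made nonnegative by a price function.

**THEOREM 2.1** [7, Theorem 3.3, Lemma 3.5, and Theorem 3.8].

(a) *If $f$ is not optimal, the minimum mean cost of a residual cycle is $-\epsilon(f)$.*

(b) *Canceling a minimum-mean cycle does not increase $\epsilon(f)$.*

(c) *Let $\epsilon>0$. If some circulation is $\epsilon$-optimal with respect to $p$, and $|c_p(a)|\ge2n\epsilon$, then all $\epsilon$-optimal circulations agree on $a$.*

Part (c) generalizes a theorem of Tardos [15]. We use it in the following form. A *band* is an interval $(2^{i-1},2^i]$ with $i$ an integer.

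**LEMMA 2.2.** *Fix a network and an integer $K\ge1$. Call $\epsilon>0$ active if there are two distinct $\epsilon$-optimal circulations that differ by a push around a cycle of cost at most $-\epsilon/K$. The active values lie in $O(m\log(Kn))$ bands.*

PROOF. Let $p$ be a price function with respect to which $f^*$ is $0$-optimal. Let $\epsilon$ be active, with cycle $\Gamma$. By Theorem 2.1(c), every arc of $\Gamma$ has $|c_p(a)|<2n\epsilon$. Some arc of $\Gamma$ has $|c_p(a)|\ge\epsilon/(Kn)$. Hence $\epsilon$ lies in one of the $m$ intervals $(|c_p(a)|/(2n),\,Kn|c_p(a)|]$. Each of these meets $O(\log(Kn))$ bands. □

## 3. Upper Bounds on the Travel

Consider an execution of minimum-mean cycle canceling. Regard each cancellation as a continuous motion, and let $\gamma(T)$ be the gap when the travel equals $T$. During an iteration that starts at $f$, the function $\gamma$ has slope $-\epsilon(f)$.

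**LEMMA 3.1.** *If an iteration starts at $f$ after travel $T$, then $\gamma(T)\le\epsilon(f)(D+T)$.*

PROOF. Let $f$ be $\epsilon(f)$-optimal with respect to $p$. Every arc with $f^*(a)>f(a)$ is residual. Summing over these arcs gives
$$gap(f)=\sum -c_p(a)\,(f^*(a)-f(a))\le\epsilon(f)\|f^*-f\|.$$
The triangle inequality gives $\|f^*-f\|\le D+T$. □

**LEMMA 3.2.** *For $0\le T\le L$, we have $\gamma(T)(D+T)\le\gamma(0)D$.*

PROOF. Suppose an iteration with slope $-\epsilon$ starts at $T$ and has covered a further distance $x$. Then
$$\gamma(T+x)(D+T+x)=\gamma(T)(D+T)+x\,[\gamma(T)-\epsilon(D+T)]-\epsilon x^2.$$
The bracket is nonpositive by Lemma 3.1. The claim follows by induction on the iterations. □

**THEOREM 3.3.** *Every execution of minimum-mean cycle canceling satisfies $L\le(2\sqrt{nC}-1)D$ if the costs are integers, and $L\le2^{O(m\log n)}D$ if they are arbitrary real numbers.*

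PROOF. With integer costs, every negative cycle has mean at most $-1/n$. Hence $\gamma(T)\ge(L-T)/n$, and Lemma 3.2 yields
$$(L-T)(D+T)\le n\gamma(0)D\le nCD^2 .$$
Taking $T=(L-D)/2$ gives $L+D\le2\sqrt{nC}\,D$.

For real costs, group the iterations by the band that contains $\epsilon(f)$. By Theorem 2.1(b), each group is consecutive. Suppose the group of the band $(2^{i-1},2^i]$ starts at travel $T$. By Lemma 3.1 it lowers the cost by at most $2^i(D+T)$, so it travels at most $2(D+T)$. Thus each group at most triples $D+T$. Lemma 2.2 with $K=1$ shows that there are $O(m\log n)$ groups. □

*Remark.* The same proof applies to the shortest-augmenting-path algorithm of Edmonds and Karp [5]. Let $\gamma$ be the flow value still missing, and let $\epsilon$ be the reciprocal of the current path length. If the value increases by $F$ in all, then $L\le2\sqrt{nFD}-D$. Since $F\le D$, the ratio is less than $2\sqrt n$.

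## 4. Networks That Attain the Bound

We build the examples from *links*. A link is an arc of infinite capacity whose reverse has capacity zero. A link is always residual, and its reverse is residual exactly when the link carries flow. Any sufficiently large finite capacity gives the same executions.

The links will have nonnegative costs, so the zero circulation is optimal. We start with one unit of flow on a cycle. The algorithm could finish by removing this unit. It will instead keep rerouting it, because each reroute is slightly more attractive than the removal. A first construction makes the cycle long. A second trades length for amount, so that the process can be repeated.

We begin with the numerical data. Let $M\ge2$ be an integer, put $t(M)=\max\{3,\lceil\ln M\rceil\}$, and write $t=t(M)$. Let $N\ge6t^2$ be an integer. Set $M_0=M$ and $\Lambda_0=N$. As long as $M_{j-1}\ge2$, define
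$$g_j=\lceil M_{j-1}/t\rceil,\qquad \phi_j=g_j/M_{j-1},\qquad \ell_j=\lceil\phi_j\Lambda_{j-1}\rceil-1,$$
$$M_j=M_{j-1}-g_j,\qquad \Lambda_j=\Lambda_{j-1}+\ell_j-2 .$$
Since $t\ge3$, we have $1/t\le\phi_j\le1/2$, and the recursion ends at an index $k$ with $M_{k-1}=2$ and $M_k=g_k=1$.

**LEMMA 4.1.** *These numbers have the following properties.*

(a) $k\le N$, *and* $\ell_j\ge17$ *for all* $j$.

(b) *The ratios $g_j/\ell_j$ decrease strictly, and $g_j/\ell_j>M_{j-1}/\Lambda_{j-1}$.*

(c) $g_j/(\ell_j-2)<2M/N$.

(d) $NM/120\le\Lambda_k\le NM$, *and* $\ell_k\ge NM/510$.

PROOF. From $1=M_k\le M(1-1/t)^k$ we get $k\le t^2\le N$. By induction $\phi_j\Lambda_{j-1}\ge N/t\ge6t\ge18$, so $\ell_j\ge17$ and $\Lambda_j$ increases. This proves (a). It also gives
$$\Big(1-\frac1{6t}\Big)\phi_j\Lambda_{j-1}\le\ell_j<\phi_j\Lambda_{j-1}.\tag{1}$$

The right side of (1) is the inequality in (b). The left side, together with $M_j\le(1-1/t)M_{j-1}$, gives
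$$\frac{g_{j+1}}{\ell_{j+1}}\le\frac{M_j/\Lambda_j}{1-1/(6t)}<\frac{M_{j-1}}{\Lambda_{j-1}}<\frac{g_j}{\ell_j}.$$
This proves (b). For (c), note that $g_j/(\ell_j-2)\le\frac{17}{15}\cdot\frac{18}{17}\cdot M/N$.

For (d), the quotient $M_j\Lambda_j/(M_{j-1}\Lambda_{j-1})$ equals $(1-\phi_j)(1+(\ell_j-2)/\Lambda_{j-1})$. It lies between $1-x_j$ and $1$, where $x_j=\phi_j^2+3/N<1/3$. We have $\phi_j\le1/t+1/M_{j-1}$, and the $M_{j-1}$ are distinct integers, each at least $2$. Therefore
$$\sum_jx_j\le\frac{2k}{t^2}+2\sum_{i\ge2}\frac1{i^2}+\frac{3k}N<3.8 .$$
Since $1-x\ge e^{-5x/4}$ on $[0,1/3]$, it follows that $NM/120\le M_j\Lambda_j\le NM$ for every $j$. Taking $j=k$ gives the bounds on $\Lambda_k$. Taking $j=k-1$ and using (1) with $\phi_k=1/2$ gives the bound on $\ell_k$. □

The *flower* $F(N,M)$ is the following network. Take a directed cycle of $N$ links, called the *core*, and choose distinct links $e_1,\dots,e_k$ on it. For each $j$, add a *bypass* $P_j$. This is a directed path of $\ell_j-1$ links through new vertices, from the tail of $e_j$ to its head. Give $e_j$ cost $g_j$ for $j<k$. Give $e_k$ cost $2$ and the first link of $P_k$ cost $1$. All other links have cost zero. The flower has $\Lambda_k$ vertices.

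Let $R_j$ be the core with $e_1,\dots,e_j$ replaced by their bypasses. It has $\Lambda_j$ links and cost $M_j$. Let $\Gamma_j$ consist of $P_j$ and the reverse of $e_j$. It has $\ell_j$ arcs and cost $-g_j$.

**LEMMA 4.2.** *Let $1\le j\le k$. If the circulation consists of $y>0$ units on $R_{j-1}$, then $\Gamma_j$ is the unique minimum-mean cycle. Canceling it leaves $y$ units on $R_j$.*

PROOF. A simple cycle with more than two arcs either consists of some $e_i$ and its bypass, or goes once around the flower. The negative residual cycles are thus $\Gamma_j,\dots,\Gamma_k$ and the reverse of $R_{j-1}$. Lemma 4.1(b) shows that $\Gamma_j$ has the smallest mean. Its capacity is $y$. □

Next we isolate what is needed to place one example inside another. Consider a network of links with nonnegative integer costs and a distinguished directed cycle of $r$ links, again called the core. A *detour* is a directed path between two distinct core vertices that contains no other core vertex and no core link. For a positive integer $\theta$, the network is an *$(r,\theta,W)$-trap* if the following hold.

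(T1) The cost of the core is at most $r\theta/2$.

(T2) For every $\epsilon\ge\theta$, each detour has greater $\epsilon$-length than the directed core path with the same ends.

(T3) Every execution that starts with $y>0$ units on the core, and no other flow, reaches a circulation $f$ with $\|f\|\ge Wy$.

The flower $F(N,M)$ is an $(N,\lceil2M/N\rceil,NM/120)$-trap. Its detours are the bypasses, and the $\epsilon$-length of $P_j$ exceeds that of $e_j$ by $(\ell_j-2)\epsilon-g_j$. So (T2) follows from Lemma 4.1(c). Property (T3) follows from Lemmas 4.2 and 4.1(d).

**LEMMA 4.3.** *Let $s\ge2$ be an integer, $M=2000s$, $N\ge6t(M)^2$, and $r=sN$. Any $(r,\theta,W)$-trap can be extended to an $(r,2M^2\theta,sW)$-trap by adding at most $rM$ vertices and $O(rM)$ links. The new links have cost at most $NM^2\theta$.*

PROOF. Call the given trap the *inner* network. Choose a link $h$ of its core. Let $Z$ be the rest of that core, a path of $r-1$ links from the head $q$ of $h$ to the tail of $h$. Put
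$$\kappa=c(Z)+c(h),\qquad A=NM\theta .$$
Below, $k$, $g_j$, $\ell_j$ and $\Lambda_j$ are the parameters of $F(N,M)$. By Lemma 4.1(d) we have $\ell_k\ge3r$ and $A/\Lambda_k\ge\theta$. Together with (T1) and $r>4$, this gives
$$\kappa<(r-2)A/\Lambda_k<A.\tag{2}$$

*Construction.* The new core is a cycle of $r$ links that winds $s$ times around the core of $F(N,M)$, with all costs multiplied by $A$. It thus contains copies $e_j^1,\dots,e_j^s$ of each $e_j$.

For $j<k$, each $e_j^i$ gets its own copy of $P_j$. The $s$ copies of $e_k$ share one bypass. An *entry link* of cost $A-c(Z)$ goes from the tail of each $e_k^i$ to $q$. A path of $\ell_k-r-2$ links of cost zero goes from the end of $Z$ to a new vertex $q'$. An *exit link* of cost zero goes from $q'$ to the head of each $e_k^i$. Each $e_k^i$ is therefore bypassed, by way of $Z$, by a path of $\ell_k-1$ links with total cost $A$. The bounds on size and cost are immediate.

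*Properties (T1) and (T2).* Let $\theta'=2M^2\theta=2AM/N$. The new core has cost $sAM=r\theta'/2$. Let $\epsilon\ge\theta'$. A private bypass satisfies (T2) by Lemma 4.1(c). Any other detour uses an entry link, the whole path to $q'$, and an exit link. It has at least $\ell_k-r\ge2r$ links, so its $\epsilon$-length is at least $2r\epsilon$. A core path has $\epsilon$-length less than $3r\epsilon/2$.

*Property (T3).* We show that an execution starting with $y$ units on the new core passes through $k+1$ stages, after which there are $sy$ units on the inner core and no other flow.

Delete the inner links that are not on the inner core, and identify the $s$ copies of each new vertex and link. The result $H$ is the flower $F(N,M)$ scaled by $A$, with two differences. The cost of $P_k$ is distributed differently along it, and the extra link $h$ runs from the end of $Z$ back to $q$.

For $1\le j\le k+1$, let $H_j$ be the residual graph of $H$ when $R_{j-1}$ carries flow and nothing else does. For $j\le k$, the only simple cycle of $H_j$ through $h$ is the inner core, whose cost is nonnegative. By Lemma 4.2, $\Gamma_j$ is the unique minimum-mean cycle of $H_j$. Its mean is $-\epsilon_j$, where $\epsilon_j=Ag_j/\ell_j$.

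The graph $H_{k+1}$ has two negative cycles. One is the reverse of $R_k$, with mean $-A/\Lambda_k$. The other, which we call $\Gamma_{k+1}$, is obtained from it by using $h$ in place of the reverse of $Z$. Its mean is $-\epsilon_{k+1}$, where
$$\epsilon_{k+1}=\frac{A-\kappa}{\Lambda_k-r+2}>\frac A{\Lambda_k}$$
by (2). So $\Gamma_{k+1}$ is the unique minimum-mean cycle of $H_{k+1}$. By Lemma 4.1(b), $\epsilon_j>A/\Lambda_k\ge\theta$ for every $j\le k+1$.

Each $\Gamma_j$ has exactly $s$ *lifts*, meaning simple cycles of the full network all of whose arcs map to arcs of $\Gamma_j$. For $j<k$ the lifts are disjoint. For $j\ge k$ each lift passes through $q$ once and is determined by the entry link that it uses. *Stage $j$* consists of canceling the $s$ lifts of $\Gamma_j$, in any order. Each of them carries $y$ units and is no longer residual afterward.

We claim that during stage $j$ the minimum-mean cycles are exactly the lifts not yet canceled. Choose prices on $H$ for which $c_p+\epsilon_j\ge0$ on all arcs of $H_j$. Equality then holds on $\Gamma_j$, and the reverse of an arc of $\Gamma_j$ has $c_p+\epsilon_j=2\epsilon_j$.

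First take a residual cycle that avoids the deleted links. It maps to a closed walk made of arcs of $H_j$ and reverses of arcs of $\Gamma_j$. Its $\epsilon_j$-length is therefore nonnegative. If that length is zero, the walk lies in $H_j$ and decomposes into copies of $\Gamma_j$, so the cycle is a lift.

Now take a residual cycle that uses a deleted link. The deleted links carry no flow, so they can only be traversed forward. If the cycle meets the inner core in at most one vertex, it consists of links and has positive $\epsilon_j$-length. Otherwise its deleted links form detours of the inner trap. Replace each detour by the corresponding core path. Since $\epsilon_j\ge\theta$, property (T2) shows that this strictly decreases the $\epsilon_j$-length. The resulting closed residual walk has nonnegative $\epsilon_j$-length by the previous case. This proves the claim.

Stages $1,\dots,k$ move the flow onto the bypasses and leave $sy$ units on $Z$. Stage $k+1$ removes all flow from the new links and puts $sy$ units on $h$. Thus $sy$ units now circulate on the inner core.

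It remains to check that the new links play no further part. As long as they carry no flow, a negative residual cycle that uses them must leave the inner network at the end of $Z$ and return through an entry link. This excursion has several links. By (2), its cost is at least $A-c(Z)\ge c(h)$. Replacing it by $h$ gives a closed residual walk of smaller $\epsilon$-length for every $\epsilon>0$, so the cycle does not have minimum mean. The rest of the execution is therefore an execution on the inner trap, and it reaches a circulation of norm at least $Wsy$. □

**THEOREM 4.4.** *In each of the following cases there is a network with at most $n$ vertices, $O(n)$ arcs and integer costs of magnitude at most $C$, together with a nonoptimal circulation $f_0$, such that every execution of minimum-mean cycle canceling reaches a circulation $f$ with $\|f-f_0\|\ge\lambda D$. In particular, $L\ge\lambda D$.*

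(a) *$n$ is sufficiently large, $1\le C\le n/\ln^5n$, and $\lambda=\Omega(\sqrt{nC})$.*

(b) *$0<\eta<1/2$, $n\ge n_0(\eta)$, $1\le C\le2^{\alpha n}$ for a constant $\alpha=\alpha(\eta)>0$, and $\lambda=(nC)^{1/2-\eta}$.*

*In (b), if $C>2^{\sqrt n}$, then $D$ is bounded by a constant that depends only on $\eta$.*

PROOF. Start an $(r,\theta,W)$-trap with one unit on its core. The zero circulation is optimal, so $D\le r$. We may therefore take $\lambda=W/r-1$.

For (a), use $F(N,M)$ with $N=\lfloor\sqrt{n/C}\rfloor$ and $M=\lfloor NC/2\rfloor$. For large $n$ we have $N\ge6t(M)^2$. The flower has at most $NM\le n$ vertices, and $\lambda=M/120-1=\Omega(\sqrt{nC})$.

To make the costs small, distribute $M$ over the core links as integers in $[0,C]$. Give $P_j$ the total cost $c(e_j)-g_j$. By Lemma 4.1(c) we have $g_j<C(\ell_j-2)$, so this total can be spread over $P_j$ as integers of magnitude at most $C$. The core and the cycles $\Gamma_j$ keep their costs, and they span the cycle space. Hence no cycle changes its cost, and the execution is the same.

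For (b), the range $C<n$ follows from (a), applied with the cost bound $\min\{C,\lfloor n/\ln^5n\rfloor\}$. Suppose then that $C\ge n$. Put $M=2000s$ and $B=2M^2$, where the constant $s$ is so large that $s\ge B^{(1-\eta)/2}$. Start from a flower $F(r,M')$ with $r=sN$, and apply Lemma 4.3 $d$ times. The result has at most $rM'+drM$ vertices and costs at most $(M'+N)B^d$, and
$$\lambda=s^dM'/120-1 .$$

If $C\le2^{\sqrt n}$, take $N=6\lceil\ln n\rceil^2$, $M'=\lfloor n/(2r)\rfloor$ and $d=\lfloor\log_B(C/n)\rfloor$. For large $n$, the hypotheses of the lemmas and the bounds on size and cost all hold. Moreover,
$$\lambda=\Omega\big((C/n)^{(1-\eta)/2}\,n/\ln^2n\big)=\Omega\big((nC)^{(1-\eta)/2}\big).$$

If $C>2^{\sqrt n}$, take $N=6t(M)^2$, $M'=2$ and $d=\lfloor\log_B(C/(N+2))\rfloor$. Now $r$ is a constant. With $\alpha=1/(2rM)$, there are at most $n$ vertices. We get $\lambda=\Omega(C^{(1-\eta)/2})$, and in this range $n\le(\log_2C)^2$.

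The implied constants depend only on $\eta$. In both cases $\lambda\ge(nC)^{1/2-\eta}$ for large $n$. □

## 5. A Cycle-Canceling Algorithm That Stays Close

The examples exploit the fact that the minimum-mean rule charges as much for undoing a mistake as for making one. Every reroute makes the direct way back look longer. We now change the accounting.

Fix an integer $K\ge2$ and put $\rho=1-1/K$. Let $z=f-f_0$. The *time* of a residual arc is
$$\tau(a)=\begin{cases}-\rho&\text{if }z(a)<0,\\ \ \ 1&\text{otherwise.}\end{cases}$$
The time of a cycle is the sum of the times of its arcs. The *refund algorithm* repeats the following two steps.

*Step 1* [select]. Among the residual cycles of positive time and negative cost, choose a cycle $\Gamma$ that maximizes the *rate* $-c(\Gamma)/\tau(\Gamma)$. Stop if there is none.

*Step 2* [push]. Push flow around $\Gamma$ until an arc is saturated, or until an arc with $z(a)<0$ reaches $z(a)=0$.

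For the analysis, split each arc $a$ into two *pieces*, both of cost $c(a)$.

- The *outward* piece has time $1$. It is *available* if $\max\{z(a),0\}<u(a)-f_0(a)$.
- The *return* piece has time $-\rho$. It is available if $z(a)<0$.

The outward piece of $a$ and the return piece of $\bar a$ are *opposite*. On each arc, Step 2 uses the return piece if it is available, and the outward piece otherwise. At least one used piece becomes unavailable. Only opposites of used pieces can become available.

The *slack* of a piece is its reduced cost plus $\epsilon$ times its time. The slacks of two opposite pieces add up to $\epsilon/K$. We call $f$ *$\epsilon$-balanced* if some price function gives all available pieces nonnegative slack. For $\epsilon\ge0$ this is equivalent to $c(\Gamma)+\epsilon\tau(\Gamma)\ge0$ for all residual cycles $\Gamma$. An $\epsilon$-balanced circulation is $\epsilon$-optimal.

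**LEMMA 5.1.** *The rates never increase. Throughout an iteration of rate $\epsilon$, including both of its ends, the circulation is $\epsilon$-balanced. If the algorithm stops, the circulation is optimal.*

PROOF. Initially all times are $1$, so $f_0$ is $\epsilon(f_0)$-balanced. Suppose that $f$ is $\epsilon'$-balanced. Let $\epsilon$ be the rate found in Step 1, or zero if the algorithm stops. Then $\epsilon\le\epsilon'$.

A cycle of positive time satisfies $c+\epsilon\tau\ge0$ by the choice of $\epsilon$. Any other cycle satisfies $c+\epsilon\tau\ge c+\epsilon'\tau\ge0$. So $f$ is $\epsilon$-balanced, and it is optimal if $\epsilon=0$. If $\epsilon>0$, all used pieces have slack zero under the corresponding prices. Their opposites have slack $\epsilon/K$, so pushing preserves balance. □

Step 1 takes strongly polynomial time. For all $i+j\le n$, find by dynamic programming a cheapest closed residual walk with $i$ arcs of time $1$ and $j$ arcs of time $-\rho$. By Lemma 5.1, the best rate among those walks of positive time equals the best rate $\epsilon$ of a cycle. A best walk decomposes into cycles with $c+\epsilon\tau=0$, and one of them has positive time.

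The next inequality replaces Lemma 3.1. The displacement now enters with a negative sign.

**LEMMA 5.2.** *If $f$ is $\epsilon$-balanced, then every circulation $g$ satisfies*
$$cost(f)-cost(g)\le\epsilon\,\big(\|g-f_0\|-\rho\|f-f_0\|\big).$$

PROOF. Let $p$ witness the balance, and let $z'=g-f_0$. From each pair of mutually reverse arcs, choose an arc $a$ with $z'(a)\ge z(a)$. It suffices to prove
$$-c_p(a)\,(z'(a)-z(a))\le\epsilon\,(|z'(a)|-\rho|z(a)|).$$
This is clear if $z'(a)=z(a)$. Otherwise $a$ is residual, so $-c_p(a)\le\epsilon\tau(a)$. If $z(a)\ge0$, the left side is at most $\epsilon(z'(a)-z(a))$. If $z(a)<0$, it is at most $\epsilon(-\rho z'(a)-\rho|z(a)|)$. Each of these is at most the right side. □

**LEMMA 5.3.** *Any $m$ consecutive iterations reduce the rate to at most $1-1/(2Kn)$ times its value, unless the algorithm stops.*

PROOF. Let $\epsilon$ be the rate of the first iteration. Measure all slacks using this $\epsilon$ and a price function that witnesses the balance at that moment. Call a piece *low* if its slack is less than $\epsilon/(2K)$. The opposite of a low piece has slack greater than $\epsilon/(2K)$. In particular, at most $m$ pieces are low.

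While the algorithm uses only low pieces, all available pieces keep nonnegative slack, and each iteration reduces the number of available low pieces. Hence one of the first $m+1$ iterations uses a piece that is not low. The first such cycle has $c(\Gamma)+\epsilon\tau(\Gamma)\ge\epsilon/(2K)$ and $0<\tau(\Gamma)\le n$. Its rate is therefore at most $\epsilon(1-1/(2Kn))$. Lemma 5.1 completes the proof. □

**THEOREM 5.4.** *Let $\beta=m\log(Kn)$ for arbitrary real costs, and $\beta=\min\{\log(nC),\,m\log(Kn)\}$ for integer costs. The refund algorithm finds an optimal circulation in $O(Knm\beta)$ iterations, with travel $O(K\beta D)$. Every circulation that it visits is within distance $D/\rho$ of $f_0$.*

PROOF. Applying Lemma 5.2 with $g=f^*$ during an iteration of rate $\epsilon$ gives
$$0\le gap(f)\le\epsilon\,(D-\rho\|f-f_0\|).\tag{3}$$
This proves the last assertion.

We next show that the rates lie in $O(\beta)$ bands. For integer costs they lie in $[1/n,C]$. In general, the time of a cycle is a multiple of $1/K$, so a selected cycle of rate $\epsilon$ has cost at most $-\epsilon/K$. Every rate is then active in the sense of Lemma 2.2. By Lemma 5.3, each band accounts for $O(Knm)$ iterations.

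Say that pushing $\delta$ units around $\Gamma$ takes time $\delta\tau(\Gamma)$. By (3), the iterations in the band $(2^{i-1},2^i]$ lower the cost by at most $2^iD$. Their total time is thus at most $2D$.

Let $X$ and $Y$ be the total travel on outward pieces and on return pieces. Then $X-Y$ is the final value of $\|f-f_0\|$, so $Y\le X$. The total time is $X-\rho Y\ge X/K$. Hence $L=X+Y\le2K(X-\rho Y)=O(K\beta D)$. □

Taking $K=2$ gives the third result of the introduction, with the same iteration bounds as Goldberg and Tarjan proved for the minimum-mean rule. Larger values of $K$ let a single execution approximate the entire tradeoff between cost and amount of change.

**COROLLARY 5.5.** *For every $b\ge0$, the polygonal path traced by the refund algorithm contains a circulation within distance $b/\rho$ of $f_0$ that costs no more than any circulation within distance $b$ of $f_0$.*

PROOF. If the final circulation is within distance $b/\rho$, take it. Otherwise some point of the path is at distance exactly $b/\rho$. Apply Lemmas 5.1 and 5.2 at that point. □

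For real costs and capacities, this path has $O(Knm^2\log(Kn))$ segments. By comparison, exact parametric flow problems can have exponentially many breakpoints [18].

## 6. Remarks

A strongly polynomial bound on the number of iterations says little about the size of the intermediate solutions. In the exponential examples of Theorem 4.4, the start is one unit of flow on a cycle of constant length, and the zero circulation is optimal. Yet some arc comes to carry $2^{\Omega(n)}$ units. The situation resembles the growth of entries in Gaussian elimination with partial pivoting.

Several questions remain. For real costs, the worst ratio of the minimum-mean rule lies between $2^{\Omega(n)}$ and $2^{O(m\log n)}$. The exponents nearly agree on sparse networks, but we do not know whether dense networks allow a larger ratio. Our examples with $C=1$ are not maximum-flow instances, so we also do not know whether the Edmonds–Karp algorithm attains the ratio $\sqrt n$.

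We have not shown that the logarithm in Theorem 5.4 is necessary for rules that learn a capacity only by reaching it. Finally, the refund algorithm needs the sign of $f-f_0$ on each arc, while the minimum-mean rule needs only the residual graph and the costs. It would be interesting to know whether a rule of the latter kind can have polylogarithmic ratio.
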